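\documentclass[10pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,cite}

\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eo}{\bar{\epsilon}_p^0}
\newcommand{\lam}{\underline{\lambda}_p}
\newcommand{\db}{\overline{d}}
\newcommand{\seeapp}{\noindent\textbf{Proof.} Given in the appendix.\medskip}

\begin{document}
\title{On the convergence rate of error bound estimates\\ for multi-step prediction models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Introduction}\label{S:intro}

Terzi, Fagiano, Farina and Scattolini \cite[Theorem 1]{TFFS18} showed that the optimal worst-case error of a multi-step predictor is the limit of the values of a linear program (LP), provided that the data become dense among all trajectories. This manuscript determines how many data the LP needs. It treats stable single-input, single-output linear systems, with the input limited to a symmetric interval and a bounded random measurement disturbance that has power-law tails at its bounds.

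For each such system we find the best convergence rate over all inputs, up to logarithmic factors, and we construct one input sequence that attains it for all systems. Given bounds on the order, the poles and the disturbance tails, we also obtain an upper estimate of the optimal error with prescribed confidence. Finally, we show that a white uniform input attains the best rate below a threshold on the disturbance bound. Above it, if there are no poles at the origin, this input gives convergence slower than any power of the number of data.

\section{Problem formulation}\label{S:problem}

The data are generated by a system with $n$ states, scalar input $u$, scalar output $z$ and measurement $y$:
\begin{equation}\label{E:system}
x(k+1)=Ax(k)+Bu(k),\qquad z(k)=Cx(k),\qquad y(k)=z(k)+d(k).
\end{equation}

\begin{assumption}\label{A:system} (System and input)
The system is reachable and observable, and $A$ has spectral radius $r\in(0,1)$. For all $k\in\mathbb{Z}$, $|u(k)|\leq1$ and $x(k)=\sum_{i\geq0}A^iBu(k-1-i)$.\hfill$\square$
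\end{assumption}

\begin{assumption}\label{A:noise} (Disturbance)
The sequence $d$ is random, with $|d(k)|\leq\db$ and $\db>0$. There are $\kappa,\underline{c},\overline{c}>0$ such that, for both signs, all $k$ and all $\tau\in(0,1]$,
\[
\underline{c}\,\tau^\kappa\leq\Prob\left(\pm d(k)\geq(1-\tau)\db\;\middle|\;d(k'),\,k'<k\right)\leq\overline{c}\,\tau^\kappa .
\]
\hfill$\square$
\end{assumption}

For example, independent and identically distributed (i.i.d.) uniform or truncated Gaussian samples have $\kappa=1$.

Fix a model order $o\geq1$ and a horizon $p\geq1$, and let $L\doteq o+p-1$. We use the regressor of \cite{TFFS18}, indexed by the time of its oldest sample:
\[
\varphi_p(k)\doteq[\,y(k)\ \cdots\ y(k+o-1)\quad u(k)\ \cdots\ u(k+L-1)\,]^T .
\]
The model $\varphi_p(k)^T\theta$ predicts $z(k+L)$, which lies $p$ steps after the last measurement used. Its residual is $e(k,\theta)\doteq y(k+L)-\varphi_p(k)^T\theta$. The global error bound of a model and the optimal error bound are
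\begin{equation}\label{E:eps}
\bar{\epsilon}_p(\theta)\doteq\sup_{\|u\|_\infty\leq1,\ \|d\|_\infty\leq\db}|e(k,\theta)|-\db,
\qquad
\eo\doteq\inf_\theta\bar{\epsilon}_p(\theta).
\end{equation}
From $N$ consecutive data, $\eo$ is estimated in \cite{TFFS18} by the LP
\begin{equation}\label{E:LP}
\begin{array}{c}
\lam(N)\doteq\min\limits_{\theta,\;\lambda\geq0}\lambda\\
\text{subject to}\\
|e(k,\theta)|\leq\lambda+\db,\quad k=1,\ldots,N.
\end{array}
\end{equation}
The value $\lam(N)$ is non-decreasing in $N$ and never exceeds $\eo$. For $0<\rho<\eo$, the number of data needed to reach accuracy $\rho$ is
\begin{equation}\label{E:Np}
N_p(\rho)\doteq\inf\{N:\ \lam(N)\geq\eo-\rho\}.
\end{equation}

Theorem 1 of \cite{TFFS18} states that $N_p(\rho)<\infty$ if $o\geq n$ and the data become dense in the set of all possible pairs $(\varphi_p(k),y(k+L))$. Its extensions to process disturbances \cite{TFFS19} and to unknown noise bounds \cite{LF20} are qualitative too. That set has non-empty interior in $\mathbb{R}^{2o+p}$, so covering it with accuracy $\rho$ takes at least of the order of $\rho^{-(2o+p)}$ data. In all three works $\lam$ is then multiplied by a factor $\alpha>1$, and the guarantees rest on the assumption that the product exceeds $\eo$.

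Here we assume neither density of the data nor $o\geq n$. Assumption \ref{A:noise} is a quantitative form of the bound-exploring property of $d$ that the density assumption contains.

\medskip
\noindent\textbf{Problem 1} Under Assumptions \ref{A:system}-\ref{A:noise}, determine the growth of $N_p(\rho)$ as $\rho\to0$, both for the best input and for random inputs. Moreover, find an inflation of $\lam$ that provably exceeds $\eo$ with finitely many data.\hfill$\square$

\section{Estimating the optimal error bound:\\ rates and experiment design}\label{S:main}

We proceed in four steps.
\begin{enumerate}
\item Associate with the system an index $Q(\rho)$, built from its nearly optimal models.
\item Construct an input for which $N_p(\rho)$ is of order $Q(\rho)$ up to logarithms, and show that no input does better than $Q(\rho)$.
\item Derive a guaranteed inflation of $\lam$.
\item Compute the loss incurred by i.i.d. inputs.
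\end{enumerate}
We write $\ell\doteq\ln(1/\rho)$ and $\beta\doteq\ln(1/r)$. The letter $c$ denotes a positive constant that may change from line to line. It may depend on the system, on $o$, $p$, $\db$ and on the data of the assumptions, but not on $\rho$ or $N$. The same holds for the constants in $O(\cdot)$ and $\asymp$. Statements involving $\rho$ are meant for all sufficiently small $\rho$.

\subsection{Nearly optimal models and complexity index}\label{SS:index}

Split $\theta=(a,b)$, where $a=(a_0,\ldots,a_{o-1})$ multiplies the outputs and $b\in\mathbb{R}^L$ the inputs. Define
\[
P_a(\zeta)\doteq\zeta^L-\sum_{j<o}a_j\zeta^j,\qquad g_i(a)\doteq CP_a(A)A^iB,\quad i\geq0 .
\]
Let $J\doteq\{0,\ldots,o-1\}\cup\{L\}$. By convention $a_L\doteq-1$; this entry is not counted in $\|a\|_1$. Substituting \eqref{E:system} in the residual gives
\begin{equation}\label{E:residual}
e(k,\theta)=\sum_{i\geq0}g_i(a)u(k-1-i)+\sum_{l=0}^{L-1}f_l(\theta)u(k+l)-\sum_{j\in J}a_jd(k+j),
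\end{equation}
where $f(\theta)=b^*(a)-b$ for an affine map $b^*$. Therefore
\begin{equation}\label{E:F}
\bar{\epsilon}_p(\theta)+\db=F(a)+\|f(\theta)\|_1,\qquad F(a)\doteq\|g(a)\|_1+\db\,(1+\|a\|_1).
\end{equation}
The function $F$ is convex, Lipschitz and coercive, and its minimum is $F^0=\eo+\db$. Assumption \ref{A:system} implies $g(0)\neq0$, so $\eo>0$.

We call $a$ \emph{optimal} if it minimizes $F$. We call it \emph{exact} if $g(a)=0$, which means that $(a,b^*(a))$ predicts noise-free data without error. Let $s\leq o$ be the number of indices $j<o$ such that $a_j\neq0$ for some optimal $a$. With $\Delta(a)\doteq F(a)-F^0$, define
\begin{equation}\label{E:Q}
w_j(\rho)\doteq\max_{\Delta(a)\leq\rho}|a_j|,\qquad Q(\rho)\doteq\prod_{j\in J}\left(\frac{w_j(\rho)}{\rho}\right)^{\kappa}.
\end{equation}

\begin{lemma}\label{L:Q}
Under Assumptions \ref{A:system}-\ref{A:noise}:
\begin{enumerate}
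\item $\rho^{-\kappa(s+1)}/c\leq Q(\rho)\leq c\,\rho^{-\kappa(o+1)}$.
\item If the coefficients of the characteristic polynomial of $A$ lie outside a fixed set of Lebesgue measure zero, then $Q(\rho)\leq c\,\rho^{-\kappa(n+1)}$, whatever $o$, $p$ and $\db$.
\item There is a finite $d^*\geq0$, depending only on the system, $o$ and $p$, such that all optimal $a$ are exact if and only if $\db<d^*$. It is positive if $o\geq n$. For $\db<d^*$ we have $Q(\rho)\asymp\rho^{-\kappa(s+1)}$, and $\|g(a)\|_1\leq c\,\Delta(a)$ for all $a$.\hfill$\square$
\end{enumerate}
\end{lemma}
\seeapp

\subsection{A universal input and the optimal rate}\label{SS:universal}

By \eqref{E:residual}, a residual approaches its worst case only if the past inputs follow the signs of $g(a)$. Accuracy $\rho$ involves the first $K=O(\ell)$ signs, and trying all $2^K$ words would cost a power of $1/\rho$. However, $g(a)$ obeys a linear recurrence, and few words can arise in this way.

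Consider the real sequences $h$ that satisfy a recurrence $h_{i+m}=\sum_{j<m}\gamma_jh_{i+j}$ with real coefficients, and whose first $K$ terms are non-zero. Let $\mathcal{S}_{m,K}\subseteq\{-1,1\}^K$ be the set of sign vectors of $(h_0,\ldots,h_{K-1})$.

\begin{lemma}\label{L:signs}
Let Assumption \ref{A:system} hold and let $K\geq m\geq n$. Then, for every $a$:
\begin{enumerate}
\item $\sum_{i\geq K}|g_i(a)|\leq(2K)^mr^{K-m}\|g(a)\|_1$;
\item there is $\sigma\in\mathcal{S}_{m,K}$ with $\sigma_ig_i(a)=|g_i(a)|$ for all $i<K$;
\item if $K\geq2m$, then $|\mathcal{S}_{m,K}|\leq(2\mathrm{e}K^2/m)^{2m}$.\hfill$\square$
\end{enumerate}
\end{lemma}
\seeapp

Let $W_{m,K}$ be the concatenation of all blocks
\begin{equation}\label{E:block}
(\sigma_{K-1},\ldots,\sigma_0,\;v_0,\ldots,v_{K-1}),
\end{equation}
where $\sigma\in\mathcal{S}_{m,K}$ and $v$ has one entry equal to $\pm1$ and all others zero. Its length is $M_{m,K}=4K^2|\mathcal{S}_{m,K}|$.

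The input $u^\star$ starts at $k=1$ and runs through stages $l=1,2,\ldots$. Stage $l$ applies, for each pair $(m,i)\in\{1,\ldots,l\}^2$ in turn, the first $2^l$ symbols of the periodic repetition of $W_{m,2^i}$. Thus $u^\star$ is a fixed sequence with values in $\{-1,0,1\}$. It does not depend on the system, the disturbance, $o$, $p$ or $\rho$. The inputs before $k=1$ are arbitrary in $[-1,1]$.

To compare the LP with other estimators, let $\Gamma$ be a time-invariant map of the set $\{d:\|d\|_\infty\leq\db\}$ into itself. We denote by $\bar{\epsilon}_p^{\,\Gamma}$ the optimal bound obtained when $d$ in \eqref{E:eps} ranges only over the image of $\Gamma$. This is the quantity to be estimated when the disturbance is $\Gamma d$.

\begin{theorem}\label{T:rate}
Under Assumptions \ref{A:system}-\ref{A:noise}:
\begin{enumerate}
\item For every input, even one that depends on the system and on $d$, and every $N\geq1$,
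\[
\Prob\big(N_p(\rho)\leq N\big)\leq c\,N/Q(\rho).
\]
\item With the input $u^\star$,
\[
\Prob\big(N_p(\rho)\leq c\,Q(\rho)\,\ell^{4n+5}\big)\geq1-\rho .
\]
\item There is a map $\Gamma$, with $\|\Gamma d-d\|_\infty\leq2\rho$, that has the following two properties.
\begin{itemize}
\item With $u^\star$ and $N\geq c\,Q(\rho)\ell^{4n+5}$, the LP estimates the optimal bound within $c\rho$, with probability at least $1-\rho$, under both $d$ and $\Gamma d$.
\item Any estimator that uses $N$ data, collected with any causal input policy, errs by at least $\rho/2$ with probability at least $\frac12-cN/Q(\rho)$ under one of $d$ and $\Gamma d$.\hfill$\square$
\end{itemize}
\end{enumerate}
\end{theorem}
\seeapp

Hence $Q(\rho)$ is the number of data that the LP requires for the given system, up to a power of $\ln(1/\rho)$. Section \ref{S:examples} shows that some logarithmic factor is unavoidable for open-loop inputs. For $\kappa=1$, the exponent $2o+p$ of the covering argument drops to at most $o+1$, and to at most $n+1$ for almost every system. Neither bound depends on the horizon.

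\subsection{Guaranteed inflation}\label{SS:inflation}

With prior bounds on the order and the poles, all constants can be made explicit. They do not involve the gain or the conditioning of the system.

\begin{theorem}\label{T:inflation}
Let Assumptions \ref{A:system}-\ref{A:noise} hold, with $n\leq m$ and $r\leq\overline{r}<1$. Fix $\eta\in(0,\frac12]$ and $\delta\in(0,1)$, and take $K\geq\max\{2m,L\}$ with $2(2K)^m\overline{r}^{\,K-m}\leq\eta$. Apply $W_{m,K}$ periodically from $k=1$, and let
\[
N\geq M_{m,K}\left\lceil(\underline{c}\,\eta^\kappa)^{-(o+1)}\ln\frac{2^{o+1}M_{m,K}}{\delta}\right\rceil .
\]
Then, with probability at least $1-\delta$, both of the following hold:
\begin{enumerate}
\item $\lam\leq\eo\leq(\lam+\eta\db)/(1-\eta)$;
\item every solution $\hat\theta$ of \eqref{E:LP} satisfies $\bar{\epsilon}_p(\hat\theta)\leq\lam+(L+2)\,\eta\,(\lam+\db)$.\hfill$\square$
\end{enumerate}
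\end{theorem}
\seeapp

When $\lam>0$, claim 1) shows that $\alpha=(1+\eta\db/\lam)/(1-\eta)$ has the property postulated in \cite[Assumption 5]{TFFS18}. By \eqref{E:residual}, $\bar{\epsilon}_p(\hat\theta)$ is the worst-case value of $|z(k+L)-\varphi_p(k)^T\hat\theta|$. Claim 2) thus gives a computable error bound for the identified model, valid on all admissible trajectories.

\subsection{Random inputs}\label{SS:random}

\begin{assumption}\label{A:random} (Random input)
The inputs $u(k)$, $k\in\mathbb{Z}$, are i.i.d., symmetric and independent of $d$. The function $\psi(\tau)\doteq\Prob(u(k)\geq1-\tau)$ satisfies one of the following:
\begin{itemize}
\item[(I)] $\psi(0)=q>0$;
\item[(II)] $\psi(\tau)\asymp\tau^\nu$ for $\tau\in(0,1]$, with $\nu>0$.\hfill$\square$
\end{itemize}
\end{assumption}

A random binary input is of type (I) with $q=1/2$. A uniform one is of type (II) with $\nu=1$. We measure the loss relative to Theorem \ref{T:rate} by $X(\rho)\doteq\ln\big(N_p(\rho)/Q(\rho)\big)$.

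\begin{theorem}\label{T:random}
Under Assumptions \ref{A:system}-\ref{A:random}:
\begin{enumerate}
\item If $\db<d^*$, then $\Prob\big(N_p(\rho)>t\,Q(\rho)\big)\leq c\,\mathrm{e}^{-t/c}$ for all $t>0$.
\item Let $\db\geq d^*$ and let $A$ be nonsingular. Then, with probability tending to one as $\rho\to0$,
\[
\ell/c\leq X(\rho)\leq c\,\ell\quad\text{in case (I)},\qquad
\ell^2/c\leq X(\rho)\leq c\,\ell^2\quad\text{in case (II)}.
\]
\item In the setting of claim 2), suppose that $P_a(\mu)\neq0$ for some optimal $a$ and some pole $\mu$ of modulus $r$. Suppose also that no ratio of two distinct poles of modulus $r$ is a root of unity. Then, in probability,
\[
\frac{X(\rho)}{\ell}\to\frac{\ln(1/q)}{\beta}\quad\text{in case (I)},\qquad
\frac{X(\rho)}{\ell^2}\to\frac{\nu}{2\beta}\quad\text{in case (II)}.
\]
\hfill$\square$
\end{enumerate}
\end{theorem}
\seeapp

Combined with Theorem \ref{T:rate} and Lemma \ref{L:Q}, claim 1) says that below the threshold $\eo-\lam(N)$ has exact order $N^{-1/(\kappa(s+1))}$ in probability. In the setting of claim 2), an input of type (II) gives instead
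\[
-\ln\big(\eo-\lam(N)\big)\asymp\sqrt{\ln N},
\]
while $u^\star$ retains a polynomial rate. A flat plot of $\lam$ against $N$ is then weak evidence that the limit is close.

\subsection{Related results and scope}\label{SS:related}

Convergence rates for Set Membership identification are given in \cite{BCT98,Li24,ZYO25}. They concern parameter estimates in correctly specified models whose regressors are measured exactly. In \eqref{E:LP} the regressor is noisy, and the optimal model need not be exact. The second fact causes the change of rate in Theorem \ref{T:random}.

Several of our tools come from earlier work. The link between the value of a sampled convex program and the probability of nearly worst-case samples appears, for independent samples, in \cite{KT12,MSL15}. Inputs that list sign words are classical in worst-case identification \cite{TDT93,DTT93}; see \cite{HPW98} for rational model sets and \cite{SWC26} for another notion of universal input. Sign patterns generated by linear recurrences were counted by algebraic methods in \cite{DS96}. Squared logarithms are known to govern the small deviations of geometrically weighted random sums \cite{DLL98}.

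\begin{remark}
Claim 3) of Theorem \ref{T:rate} concerns estimators that, like the LP, must learn from the data which combinations of disturbance values can occur. It does not limit estimators designed only for disturbances that satisfy Assumption \ref{A:noise}. Also, the bound on $M_{m,K}$ grows quickly with $m$, and we make no claim on the performance of $u^\star$ in short experiments.
\end{remark}

\section{Examples}\label{S:examples}

Consider $z(k+1)=rz(k)+(1-r)u(k)$, with $o=1$ and i.i.d. uniform disturbance. Here $F(a)=|r^p-a|+\db(1+|a|)$, so $d^*=1$. We have $Q(\rho)\asymp\rho^{-2}$ for $\db<1$ and $Q(\rho)\asymp\rho^{-1}$ for $\db>1$. Theorems \ref{T:rate} and \ref{T:random} give the following asymptotic equivalents, in probability, of $-\ln(\eo-\lam(N))$:
\[
\renewcommand{\arraystretch}{1.5}
\begin{array}{c|ccc}
 & u^\star & \text{random binary} & \text{random uniform}\\ \hline
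\db<1 & \frac12\ln N & \frac12\ln N & \frac12\ln N\\
\db>1 & \ln N & \frac{\beta}{\beta+\ln2}\ln N & \sqrt{2\beta\ln N}
\end{array}
\]
For $r=0.9$ and $\db>1$, the convergence exponent is $1$ with $u^\star$ and about $0.13$ with a random binary input.

This system also shows that a logarithm is needed in Theorem \ref{T:rate}. Let $p=1$ and $\db>1$, let $u$ be independent of $d$, and take $\theta$ with $a=0$ and $f_0(\theta)=-4\rho$. If $N_p(\rho)\leq N$, then for some $k\leq N$ and some sign $\omega$,
\[
\sum_{i\geq0}g_i(0)\big(1-\omega u(k-1-i)\big)+\db-\omega d(k+1)\leq\rho-4\rho\,\omega u(k)\leq5\rho .
\]
This forces $\omega u(k)\leq1/4$, and $\omega u(k-1-i)>1/2$ for all $i\leq\ell/c$. At most $c(1+N/\ell)$ times $k$ have this property, and at each of them the condition on $d$ has probability $O(\rho)$. So every open-loop input needs at least of the order of $Q(\rho)\,\ell$ data.

The threshold $d^*$ can be small. Take the plant simulated in \cite{TFFS18}, with static gain $2$, poles $-1$ and $-15\pm2\mathrm{i}$, and no zeros. Sample it with a zero-order hold every $0.2$ seconds, and let $o=3$, $p=1$. The sampled poles are $r=\mathrm{e}^{-0.2}$, $\mu=\mathrm{e}^{-3+0.4\mathrm{i}}$ and $\bar\mu$. The only exact $a$ is given by the characteristic polynomial and has $\|a\|_1>0.98$.

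The choice $P_a(\zeta)=\zeta^2(\zeta-r)$ has $\|a\|_1<0.82$ and cancels the slow pole. The fast modes of the step response have coefficients of modulus below $0.54$, and $|\mu-1|,|\mu-r|<1$. Hence
\[
\|g(a)\|_1\leq1.08\,|\mu|^2/(1-|\mu|)<0.003 .
\]
Comparing the two values of $F$ gives $d^*<0.02$, whereas the disturbance bound used in \cite{TFFS18} is $0.2$. (The signals simulated there are not white, so Theorem \ref{T:random} does not describe that particular experiment.)

\section{Conclusions}\label{S:conclusions}

For bounded disturbances with power-law tails, the LP estimate of the optimal multi-step error bound needs $Q(\rho)$ data to reach accuracy $\rho$, up to logarithmic factors. A single three-level input achieves this for every system in the class considered. Its building blocks also yield a guaranteed inflation factor when prior bounds are available. The i.i.d. inputs considered here are rate-optimal below a threshold on the disturbance bound. Above it, for systems without poles at the origin, they lose at least a power of $1/\rho$.

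\section*{Appendix}

We write $w_j=w_j(\rho)$, $Q=Q(\rho)$ and $E_N(\theta)\doteq\max_{1\leq k\leq N}|e(k,\theta)|$. Since $\rho<\eo$,
\begin{equation}\label{E:equiv}
N_p(\rho)\leq N\iff E_N(\theta)\geq F^0-\rho\ \text{ for all }\theta .
\end{equation}
Since $F$ is Lipschitz and coercive and $w_L=1$,
\begin{equation}\label{E:wrange}
\rho/c\leq w_j\leq c,\qquad j\in J.
\end{equation}

\subsection*{Proof of Lemma \ref{L:Q}}

\noindent\emph{Proof of claim 1)}. Use \eqref{E:wrange}, and note that $s+1$ of the $w_j$ are bounded away from zero.

\medskip
\noindent\emph{Proof of claim 2)}. We have $\|g(a)\|_1=H(CP_a(A))$, where $H(v)\doteq\sum_i|vA^iB|$ is a finite convex function of the row vector $v$. Let $a^0$ be optimal. By the optimality condition, $H$ has a subgradient $x^*\in\mathbb{R}^n$ at $CP_{a^0}(A)$ such that $(CA^jx^*)_{j<o}$ is a subgradient of $\db\|\cdot\|_1$ at $a^0$. Thus $|CA^jx^*|\leq\db$ for $j<o$, and
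\[
\Delta(a)\geq\db\|a\|_1-\sum_{j<o}a_jCA^jx^*\geq\sum_{j<o}|a_j|\big(\db-|CA^jx^*|\big).
\]
So $w_j=O(\rho)$ unless $|CA^jx^*|=\db$. It remains to show that, for almost every characteristic polynomial, this equality holds for at most $n$ indices.

We may assume that the poles $\mu_1,\ldots,\mu_n$ are distinct. If equality holds on a set $I$ of $n+1$ indices, then for some signs $\omega_j$
\[
\det\big[\,\omega_j\ \ \mu_1^j\ \cdots\ \mu_n^j\,\big]_{j\in I}=0 .
\]
The terms of the Leibniz expansion are distinct monomials, so this determinant is a non-zero polynomial in the poles. Its square is symmetric, hence a non-zero polynomial in the coefficients of the characteristic polynomial. Its zero set has measure zero, and there are countably many pairs $(I,\omega)$.

\medskip
\noindent\emph{Proof of claim 3)}. If no exact $a$ exists, put $d^*=0$. By the Cayley--Hamilton theorem this requires $o<n$.

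Otherwise $\mathcal{G}\doteq\{g(a):a\in\mathbb{R}^o\}$ is a finite-dimensional linear space. On it, $V(h)\doteq\min\{\|a\|_1:g(a)=h\}$ is convex and piecewise affine, and $V(0)>0=V(g(0))$. Define
\[
\frac1{d^*}\doteq\max_{h\in\mathcal{G}\setminus\{0\}}\frac{V(0)-V(h)}{\|h\|_1}>0 .
\]
The maximum is attained. Indeed, by convexity the ratio does not decrease when $h$ is scaled towards zero, and near zero it is constant along rays. It therefore suffices to maximize over a small sphere.

If $\db\geq d^*$, a maximizer $h$ satisfies $\|h\|_1+\db V(h)\leq\db V(0)$. Some non-exact $a$ is then at least as good as every exact one, so some optimal $a$ is not exact.

If $\db<d^*$, the definition of $d^*$ gives
\[
F(a)\geq\db\,(1+V(0))+(1-\db/d^*)\|g(a)\|_1 .
\]
Hence $F^0=\db(1+V(0))$ and $\|g(a)\|_1\leq c\Delta(a)$. Also $\|a\|_1-V(0)\leq\Delta(a)/\db$. The optimal set is the polyhedron $\{a:g(a)=0,\ \|a\|_1\leq V(0)\}$.

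By Hoffman's theorem \cite{Hoffman52}, the distance to a non-empty polyhedron is at most a constant times the largest violation of its defining constraints. So every $a$ is within $c\Delta(a)$ of the optimal set. It follows that $w_j=O(\rho)$ for the $o-s$ coordinates that vanish on this set, and \eqref{E:wrange} gives $Q\asymp\rho^{-\kappa(s+1)}$.\hfill$\square$

\subsection*{Proof of Lemma \ref{L:signs}}

Let $S$ be the left shift on summable complex sequences, so that $\|S\|\leq1$. Let $\mu_1,\ldots,\mu_m$ be the poles, padded with zeros, and let $\chi(\zeta)=\prod_l(\zeta-\mu_l)$. By the Cayley--Hamilton theorem, $\chi(S)g(a)=0$.

\medskip
\noindent\emph{Proof of claim 1)}. Newton's interpolation formula gives
\[
\zeta^K\equiv\sum_{j=0}^{m-1}D_j\prod_{l\leq j}(\zeta-\mu_l)\pmod{\chi},
\]
where $D_j$ is the sum of the $\binom Kj$ monomials of degree $K-j$ in $\mu_1,\ldots,\mu_{j+1}$. Therefore
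\[
\|S^Kg(a)\|_1\leq\sum_{j<m}K^jr^{K-j}2^j\|g(a)\|_1\leq(2K)^mr^{K-m}\|g(a)\|_1 .
\]

\noindent\emph{Proof of claims 2) and 3)}. The terms $h_0,\ldots,h_{K-1}$ are polynomials of degree at most $K$ in $2m$ variables, namely the recurrence coefficients and the initial values. None vanishes identically, because constant sequences are allowed. So the parameters of $g(a)$ can be perturbed to make all $K$ terms non-zero without changing any non-zero sign. This proves claim 2).

Warren's theorem \cite{Warren68} states that $K\geq l$ real polynomials of degree at most $D$ in $l$ variables take at most $(4\mathrm{e}DK/l)^l$ sign vectors in $\{-1,1\}^K$. Claim 3) is the case $D=K$, $l=2m$.\hfill$\square$

\subsection*{Two auxiliary results}

\begin{lemma}\label{L:segment}
Let $\Lambda_1,\ldots,\Lambda_m$ be real affine functions on $\mathbb{R}^o$. Every segment $[a',a'']$ contains a point $a$ such that
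\[
|\Lambda_i(a)|\geq\frac{\max\{|\Lambda_i(a')|,|\Lambda_i(a'')|\}}{5m},\qquad i=1,\ldots,m.
\]
\end{lemma}

\noindent\textbf{Proof.} Parametrize the segment by $[0,1]$. Discard the functions that vanish on it, and scale the others so that the maximum is one. If $|\Lambda_i|<1/(5m)$ somewhere, the slope of $\Lambda_i$ has modulus at least $1/2$. The set where this happens thus has length at most $4/(5m)$, and $m$ such sets cannot cover $[0,1]$.\hfill$\square$

\begin{lemma}\label{L:key}
Let Assumptions \ref{A:system}-\ref{A:noise} hold. Let $m\geq n$, $K\geq\max\{2m,L\}$, $2(2K)^mr^{K-m}\leq\eta$, and $\tau_j\in(0,1]$ for $j\in J$. Suppose that $u(1),\ldots,u(N)$ is deterministic and contains $R$ disjoint copies of $W_{m,K}$. Then, except with probability at most $2^{o+1}M_{m,K}\exp\big(-R\prod_{j\in J}\underline{c}\,\tau_j^\kappa\big)$, all $\theta$ satisfy
\begin{equation}\label{E:key}
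E_N(\theta)\geq F(a)+\|f(\theta)\|_\infty-\eta\|g(a)\|_1-\db\sum_{j\in J}\tau_j|a_j| .
\end{equation}
\end{lemma}

\noindent\textbf{Proof.} Fix a block \eqref{E:block} and signs $(\omega_j)_{j\in J}$. In each copy of the block, let $k$ be the time at which $v_0$ is applied. Call the copy successful if $\omega_jd(k+j)\geq(1-\tau_j)\db$ for all $j\in J$.

The intervals $[k,k+L]$ of different copies are disjoint. By successive conditioning, each copy is successful with probability at least $\prod_j\underline{c}\,\tau_j^\kappa$ given the earlier ones. A union bound shows that, with the stated probability, every block has a successful copy for every choice of signs.

Given $\theta$, take $\sigma$ from claim 2) of Lemma \ref{L:signs}. Take $v$ with $\sum_{l<L}f_l(\theta)v_l=\|f(\theta)\|_\infty$, and signs with $-a_j\omega_j=|a_j|$. At a successful copy, the first sum in \eqref{E:residual} is at least
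\[
\|g(a)\|_1-2\sum_{i\geq K}|g_i(a)|\geq(1-\eta)\|g(a)\|_1,
\]
and the disturbance term is at least $\db\sum_j(1-\tau_j)|a_j|$. Adding the three terms gives \eqref{E:key}.\hfill$\square$

\subsection*{Proof of Theorem \ref{T:rate}}

\noindent\emph{Proof of claim 1)}. For each $j<o$, the convex set $\{\Delta\leq\rho\}$ contains a point with $|a_j|=w_j$. Merge these points one at a time with Lemma \ref{L:segment}, applied to the $o$ coordinates. The result is a point $a$ with
\begin{equation}\label{E:bad}
\Delta(a)\leq\rho,\qquad|a_j|\geq(5o)^{-o}w_j,\quad j\in J.
\end{equation}
Let $\theta=(a,b^*(a))$, so that $f(\theta)=0$. If $N_p(\rho)\leq N$, then by \eqref{E:equiv} some $k\leq N$ has $|e(k,\theta)|\geq F(a)-2\rho$. The input contributes at most $\|g(a)\|_1$ to \eqref{E:residual}, however it is chosen. So the following event occurs:
\begin{equation}\label{E:event}
\mathcal{E}_k\doteq\Big\{\sum_{j\in J}|a_j|\big(\db-|d(k+j)|\big)\leq2\rho\Big\}.
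\end{equation}
It implies $|d(k+j)|\geq\db-2\rho/|a_j|$ for all $j\in J$. By Assumption \ref{A:noise} and successive conditioning,
\begin{equation}\label{E:eventprob}
\Prob(\mathcal{E}_k)\leq c\prod_{j\in J}(\rho/|a_j|)^\kappa\leq c/Q .
\end{equation}
A union bound over $k$ proves the claim.

\medskip
\noindent\emph{Proof of claim 2)}. We first show that every $a$ satisfies
\begin{equation}\label{E:growth}
|a_j|\leq\big(1+2\Delta(a)/\rho\big)\,w_j,\qquad j\in J.
\end{equation}
This is clear if $\Delta(a)\leq\rho$. Otherwise let $a^0$ be optimal and put $a'=a^0+(\rho/\Delta(a))(a-a^0)$. Convexity gives $\Delta(a')\leq\rho$. Hence $|a'_j|,|a^0_j|\leq w_j$, and solving for $a$ gives \eqref{E:growth}.

Now choose
\begin{equation}\label{E:choice}
\eta=\frac{\rho}{4F^0},\qquad\tau_j=\min\Big\{1,\frac{\rho}{4(o+1)\db\,w_j}\Big\}.
\end{equation}
By \eqref{E:wrange}, \eqref{E:growth} and $\|g(a)\|_1\leq F^0+\Delta(a)$, we have
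\begin{equation}\label{E:losses}
\prod_{j\in J}\underline{c}\,\tau_j^\kappa\geq\frac1{cQ},\qquad
\db\sum_{j\in J}\tau_j|a_j|\leq\frac\rho4+\frac{\Delta(a)}2,\qquad
\eta\|g(a)\|_1\leq\frac{\rho+\Delta(a)}4 .
\end{equation}
Let $K=2^i$ be the least power of two allowed in Lemma \ref{L:key} with $m=n$. Then $K=O(\ell)$, and Lemma \ref{L:signs} gives $M\doteq M_{n,K}=O(\ell^{4n+2})$. A number of copies $R=O(Q\ell)$ makes the exceptional probability in Lemma \ref{L:key} at most $\rho$. Outside the exceptional event, \eqref{E:key} and \eqref{E:losses} yield
\begin{equation}\label{E:margin}
E_N(\theta)\geq F^0-\frac\rho2+\frac{\Delta(a)}4\qquad\text{for all }\theta .
\end{equation}
Let $l=\lceil\log_2(MR)\rceil$. By Lemma \ref{L:Q}, $l=O(\ell)$, and for small $\rho$ we have $l\geq\max\{n,i\}$. So stage $l$ of $u^\star$ contains $R$ copies of $W_{n,K}$. This stage ends by time
\[
2l^22^l\leq4l^2MR=O(Q\,\ell^{4n+5}),
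\]
and \eqref{E:equiv} proves the claim.

\medskip
\noindent\emph{Proof of claim 3)}. We use Le Cam's two-point argument. Take $a$ as in \eqref{E:bad}, and let $\gamma=2\rho/(\db(1+\|a\|_1))$, which is less than one for small $\rho$. Put $(\Gamma d)(k)=(1-\gamma)d(k)$ if $\mathcal{E}_{k-j}$ occurs for some $j\in J$, and $(\Gamma d)(k)=d(k)$ otherwise. Then $\|\Gamma d-d\|_\infty\leq2\rho$, and for every $k$
\[
\sum_{j\in J}|a_j|\,|(\Gamma d)(k+j)|\leq\db(1+\|a\|_1)-2\rho .
\]
Indeed, if $\mathcal{E}_k$ occurs, all these samples have been scaled. If it does not, the inequality already holds for $d$. Consequently $\bar{\epsilon}_p^{\,\Gamma}\leq F(a)-2\rho-\db\leq\eo-\rho$.

By \eqref{E:eventprob}, $d$ and $\Gamma d$ agree on $\{1,\ldots,N+L\}$ except with probability at most $c(N+2L)/Q$. When they agree, a causal policy and an estimator, run with the same internal randomness, return the same value in both experiments. This value is at distance at least $\rho/2$ from one of the two targets. The two error probabilities thus sum to at least $1-cN/Q$, which is the second property.

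For the first property, let $\theta=(a,b)$ now be arbitrary. Replacing $d$ by $\Gamma d$ changes $E_N(\theta)$ by at most
\[
2\rho(1+\|a\|_1)\leq2\rho\,(F^0+\Delta(a))/\db .
\]
If $\rho\leq\db/8$ and \eqref{E:margin} holds, the LP value under $\Gamma d$ is therefore at least $\eo-c\rho>0$. Being positive, it is at most $\bar{\epsilon}_p^{\,\Gamma}\leq\eo$. So it is within $c\rho$ of $\bar{\epsilon}_p^{\,\Gamma}$.\hfill$\square$

\subsection*{Proof of Theorem \ref{T:inflation}}

Apply Lemma \ref{L:key} with $\tau_j=\eta$. With probability at least $1-\delta$, all $\theta$ satisfy $E_N(\theta)\geq(1-\eta)F(a)+\|f(\theta)\|_\infty$. Let $\hat\theta=(\hat a,\hat b)$ solve \eqref{E:LP}, and put $\hat E=\lam+\db$. Then
\[
(1-\eta)F(\hat a)+\|f(\hat\theta)\|_\infty\leq\hat E\leq F^0\leq F(\hat a).
\]
This gives $F^0\leq\hat E/(1-\eta)$, which is claim 1). It also gives $F(\hat a)\leq(1+2\eta)\hat E$ and $\|f(\hat\theta)\|_1\leq L\eta\hat E$. Claim 2) follows from \eqref{E:F}.\hfill$\square$

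\subsection*{Proof of Theorem \ref{T:random}}

We start with a bound common to the three claims. Suppose that $K$ and $t_0,\ldots,t_{K-1}\in[0,1]$ satisfy
\begin{equation}\label{E:tol}
\sum_{i<K}t_i|g_i(a)|+2\sum_{i\geq K}|g_i(a)|\leq\frac{\rho+\Delta(a)}4\qquad\text{for all }a,
\end{equation}
and let $\Pi\doteq\prod_{i<K}\psi(t_i)$. Take $\eta$ and $\tau_j$ from \eqref{E:choice}. Split the experiment into consecutive intervals $[k-K,k+L]$. For given signs $\sigma_i,\sigma'_l,\omega_j$, consider in each interval the event
\[
\sigma_iu(k-1-i)\geq1-t_i,\qquad\sigma'_lu(k+l)\geq0,\qquad\omega_jd(k+j)\geq(1-\tau_j)\db,
\]
for all $i<K$, $l<L$ and $j\in J$. Given the earlier intervals, its probability is at least $\Pi/(cQ)$.

If this event occurs at least once for every choice of signs, then \eqref{E:residual}, \eqref{E:losses} and \eqref{E:tol} give \eqref{E:margin}. Therefore
\begin{equation}\label{E:iidupper}
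\Prob\big(N_p(\rho)>N\big)\leq2^{K+L+o+1}\exp\Big(-\Big\lfloor\frac N{K+L+1}\Big\rfloor\frac{\Pi}{cQ}\Big).
\end{equation}

\noindent\emph{Proof of claim 1)}. By Lemma \ref{L:Q}, $\|g(a)\|_1\leq c\Delta(a)$. By Lemma \ref{L:signs}, condition \eqref{E:tol} then holds with $K$ and $t_i>0$ independent of $\rho$. The claim follows from \eqref{E:iidupper}.

\medskip
\noindent\emph{Proof of the upper bounds in claims 2) and 3)}. Let $K\geq n$ be the least integer with $(2K)^nr^{K-n}\leq\eta/4$. Then $K\sim\ell/\beta$. By Lemma \ref{L:signs}, the second term in \eqref{E:tol} is at most $\eta\|g(a)\|_1/2$, and
\[
|g_i(a)|\leq(2K)^nr^{i-n}\|g(a)\|_1,\qquad i<K
\]
(for $i<n$ this is trivial). Take $t_i=0$ in case (I), and $t_i=\min\{1,\eta r^{n-i}(2K)^{-n-1}\}$ in case (II). The left side of \eqref{E:tol} is then at most $\eta\|g(a)\|_1$, so \eqref{E:tol} follows from \eqref{E:losses}.

In case (I), $\ln(1/\Pi)=K\ln(1/q)$. In case (II),
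\[
\ln(1/\Pi)\leq\nu\sum_{i<K}\max\{0,\ell-\beta i\}+O(\ell\ln\ell)\leq\frac{\nu\ell^2}{2\beta}+O(\ell\ln\ell).
\]
For $N=\lceil\ell^3Q/\Pi\rceil$, the right side of \eqref{E:iidupper} tends to zero. So $X(\rho)\leq\ln(1/\Pi)+O(\ln\ell)$ with probability tending to one, which gives all the upper bounds.

\medskip
\noindent\emph{Proof of the lower bounds in claim 2)}. By Lemma \ref{L:Q}, there is an optimal $a^0$ with $g^0\doteq g(a^0)\neq0$. Now let $K=\lceil\ell/\beta\rceil$. Apply Lemma \ref{L:segment} to the segment joining $a^0$ to the point in \eqref{E:bad}, with the functions $a_j$, $j<o$, and $g_i(a)$, $i<K$. We obtain a point $a$ with
\[
\Delta(a)\leq\rho,\qquad|a_j|\geq\frac{w_j}{c\ell}\ \ (j\in J),\qquad|g_i(a)|\geq\frac{|g_i^0|}{c\ell}\ \ (i<K).
\]
Let $\theta=(a,b^*(a))$. If $N_p(\rho)\leq N$, then $\omega e(k,\theta)\geq F(a)-2\rho$ for some $k\leq N$ and some sign $\omega$. By \eqref{E:residual}, this implies the event \eqref{E:event} for the present $a$, and also
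\[
|g_i(a)|-\omega g_i(a)u(k-1-i)\leq2\rho\qquad\text{for every }i.
\]
The inputs are independent of each other and of $d$. Hence, for any set $I$ of indices $i<K$ with $g_i^0\neq0$,
\[
\Prob\big(N_p(\rho)\leq N\big)\leq\frac{c\,N\ell^{\kappa o}}{Q}\,\Pi_I,\qquad
\Pi_I\doteq\prod_{i\in I}\psi\Big(\frac{c\ell\rho}{|g_i^0|}\Big).
\]
So, with probability tending to one,
\begin{equation}\label{E:iidlower}
X(\rho)\geq\ln(1/\Pi_I)-O(\ln\ell).
\end{equation}

The vectors $(g^0_i,\ldots,g^0_{i+n-1})$ evolve by the companion matrix of $A$, which is invertible, and the first one is non-zero. Their norms are thus at least $r_1^i/c$ for some $r_1\in(0,r]$. Hence the set $I=\{i<K:|g_i^0|\geq\sqrt\rho\}$ has at least $\ell/c$ elements. Each factor of $\Pi_I$ is at most $\psi(c\ell\sqrt\rho)$. This is at most $1/2$ in case (I), by symmetry, and at most $\rho^{\nu/3}$ in case (II). Now \eqref{E:iidlower} gives the claim.

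\medskip
\noindent\emph{Proof of the lower bounds in claim 3)}. Choose $a^0$ as in the hypothesis. Since the realization is minimal, every pole appears in the sequence $CA^iB$ with a non-zero polynomial coefficient. Passing to $g^0$ multiplies the leading term of the coefficient of $\mu^i$ by $P_{a^0}(\mu)$. So, for some integer $D\geq0$,
\[
\frac{g_i^0}{i^Dr^i}-\sum_l\gamma_l\zeta_l^i\to0\qquad(i\to\infty),
\]
where the sum is non-empty, $\gamma_l\neq0$, and the $r\zeta_l$ are distinct poles of modulus $r$.

Let $\mathbb{H}$ be the closure of the orbit $\{(\zeta_l^i)_l:i\geq0\}$. By the Kronecker--Weyl theorem \cite{KN74}, $\mathbb{H}$ is a group made of finitely many cosets of a torus, and the orbit is equidistributed for its Haar measure. If there are $m$ cosets, each contains the orbit points of one residue class modulo $m$.

The numbers $\zeta_l^m$ are distinct by hypothesis. By the Vandermonde determinant, $\sum_l\gamma_l\zeta_l^i$ cannot vanish on a whole residue class. The real-analytic function $(z_l)_l\mapsto\sum_l\gamma_lz_l$ is therefore not identically zero on any coset, and its zero set in $\mathbb{H}$ has measure zero.

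Fix $\xi\in(0,1/6)$. For small $\varepsilon>0$, the closed set where this function has modulus at most $\varepsilon$ has measure at most $\xi$. By equidistribution, $|g_i^0|\geq\varepsilon r^i/2$ outside a set of indices of upper density at most $\xi$. From now on, constants may depend on $\xi$.

Let $I$ consist of the indices $i\leq(1-\xi)\ell/\beta$ outside that set. For small $\rho$, it omits at most $3\xi\ell/\beta$ of the indices $i<K$. For $i\in I$, the argument of $\psi$ in $\Pi_I$ is at most $c\ell\,\mathrm{e}^{-(\ell-\beta i)}\leq c\ell\rho^\xi$. Hence
\[
\ln(1/\Pi_I)\geq
\begin{cases}
(1-3\xi)\dfrac{\ell}{\beta}\,\ln\dfrac1{\psi(c\ell\rho^\xi)} & \text{in case (I)},\\[3mm]
(1-6\xi)\dfrac{\nu\ell^2}{2\beta}-O(\ell\ln\ell) & \text{in case (II)}.
\end{cases}
\]
In case (I), $\psi(c\ell\rho^\xi)\to q$ as $\rho\to0$. Since $\xi$ is arbitrarily small, \eqref{E:iidlower} matches the upper bounds.\hfill$\square$

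\end{document}
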